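# Worst-Case Repetition of Overtraining in Batch Learning of Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many times the generalization error of a three-layer linear network can fall and rise during continuous-time batch learning. For a large number $H$ of hidden units and $L\ge 2H+1$ inputs and outputs, we construct an open set of training samples on which the error falls and rises by any prescribed factor $2^{\Omega(H^2)}$ times. This happens with probability arbitrarily close to one for initial weights drawn from any given density. A known bound on gradient trajectories shows that the exponent is optimal for rises of this size when $L=O(H)$. The samples are atypical, with an extremely ill-conditioned input covariance. For white samples, balanced weights and the zero target, we show that the error crosses an interval of ratio $H$ upward at most once.

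## 1 Introduction

Overtraining is an increase of the generalization error while the empirical error decreases. Fukumizu ([1]) showed that it occurs in overrealizable linear networks. He approximated the learning equation by a solvable Riccati equation and described a learning curve with one fall and one rise. We ask how far the number of rises can be pushed for the learning equation itself.

Curves with several minima already occur in the ordinary linear model ([2],[3]), where the error is a sum of exponentials. For networks with a hidden layer, Olmin and Lindsten ([4]) study epoch-wise double descent with decoupled weights. Their learning curve is a sum of at most $H$ monotone or U-shaped terms. Extensions of the Riccati solution allow coupled weights but keep white inputs ([5]). In the other direction, D'Acunto and Kurdyka ([6]) bound the length of a polynomial gradient trajectory by an exponential of the number of parameters.

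We prove that linear networks attain the order of this exponent, even from random initial weights. Thus the worst case is exponential in the number of *weights*, not merely in the number of units. We also prove that the Riccati approximation cannot show this behavior.

The construction borrows several ideas. A valley defined by iterating $2x^2-1$ is Nesterov's (see [7]). The extraction of about $H^2$ scalar products from one matrix product is Strassen's ([8]). Encoding equations as incidences of subspaces is in the spirit of Reineke ([9]). The delayed growth of units from small weights is familiar from saddle-to-saddle dynamics ([10]).

## 2 Learning in three-layer linear networks

The network computes $Wx$ with $W=BA$, where $A$ is $H\times L$ and $B$ is $L\times H$. We write $\theta=(A,B)$, and $\|\cdot\|$ is the Frobenius norm. The $N$ training data satisfy $y=W_0x+\text{noise}$, with independent Gaussian noise and $\mathrm E[xx^T]=I$. The generalization error is
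$$E_{gen}=\|W-W_0\|^2 .$$

The sample enters learning only through
$$\Sigma=\tfrac1N\sum_\nu x^{(\nu)}x^{(\nu)T},\qquad F=\Big(\tfrac1N\sum_\nu y^{(\nu)}x^{(\nu)T}\Big)\Sigma^{-1}.$$
For Gaussian inputs and $N\ge L$, every nonempty open set of pairs $(\Sigma,F)$ with $\Sigma\succ0$ has positive probability. After a change of the time unit, batch learning (eq.(8) of [1]) is
$$\dot A=B^T(F-BA)\Sigma,\qquad \dot B=(F-BA)\Sigma A^T. \tag{1}$$
This is the gradient flow of $\frac12\|(F-BA)\Sigma^{1/2}\|^2$, and it conserves $AA^T-B^TB$. The weights are *balanced* if $AA^T=B^TB\succ0$, as assumed in [1]. If $\theta(t)$ solves eq.(1), then $a\theta(a^2t)$ solves it with $a^2F$ in place of $F$.

We say that the network *overtrains $k$ times from $a$ to $b$* in $[0,t_{end}]$ if there are times $t_1<\dots<t_{2k}$ in this interval with $E_{gen}(t_i)<a$ for odd $i$ and $E_{gen}(t_i)>b$ for even $i$. Here $a<b$.

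## 3 Learning curves – Lower and upper bounds –

Our main result is the following.

**Theorem 1 (Repeated overtraining).** *There are absolute constants $c>0$ and $H_0$ with the following property. Let $H\ge H_0$, $L\ge2H+1$ and $0<\zeta\le1/4$, and let $W_0$ be any target. Let the initial weights have a density, either on the whole parameter space or on the manifold of balanced weights.*

*Then there are a level $\Lambda$, which can be taken arbitrarily large, and a nonempty open set of pairs $(\Sigma,F)$, for each of which the following holds with probability at least $1-\zeta$ over the initial weights. The network overtrains at least $2^{cH^2}$ times from $\zeta\Lambda$ to $\Lambda$, in an interval $[0,t_{end}]$ on which $E_{gen}<2\Lambda$.*

The sample depends on the distribution of the initial weights, but not on their values. In our construction $\Sigma$ is far from $I$, and $\Lambda$ is far above the initial error. The theorem therefore does not conflict with the asymptotic result of [1], which concerns typical samples.

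For $L=O(H)$, the exponent cannot be improved.

**Theorem 2.** *Suppose $\|W_0\|^2\le\Lambda$, $\|AA^T-B^TB\|^2\le\Lambda$, and $E_{gen}<2\Lambda$ on $[0,t_{end}]$. For every $(\Sigma,F)$, the network overtrains at most $2^{O(HL)}$ times from $\Lambda/4$ to $\Lambda$ in this interval.*

*Proof.* Scale so that $\Lambda=1$. Then $\|W\|<3$ and
$$\|A\|_{op}^4=\|A^T(AA^T)A\|_{op}\le\|W\|^2+\|A\|_{op}^2,$$
and likewise for $B$. Hence $\|\theta\|=O(\sqrt H)$ and $\|\dot W\|=O(\|\dot\theta\|)$. By [6], a gradient trajectory of a quartic polynomial in $n$ variables, inside a ball of radius $r$, has length at most $2^{O(n)}r$. Here $n=2HL$, and each rise moves $W$ by at least $1/2$. ∎

In the ordinary linear model $\dot W=(F-W)\Sigma$, the derivative of $E_{gen}$ is a combination of at most $2L$ real exponentials. That model overtrains at most $L$ times on any sample. The solvable case of eq.(1) is also very restricted.

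**Theorem 3.** *Let $\Sigma=I$ and let the weights be balanced. For $t_1<t_2<t_3$,*
$$\|W(t_2)\|_{op}\le\max\{\|W(t_1)\|_{op},\|W(t_3)\|_{op}\}.$$
*Thus, if $W_0=0$, the network overtrains at most once from $\Lambda/H$ to $\Lambda$, for any $\Lambda>0$.*

*Proof.* Put $R=\binom{A^T}{B}$ and $S=\begin{pmatrix}0&F^T\\F&0\end{pmatrix}$. Theorem 1 of [1] gives
$$RR^T=e^{St}R(0)\Big[I+\int_0^tR(0)^Te^{2Su}R(0)\,du\Big]^{-1}R(0)^Te^{St}.$$
The largest eigenvalue of this matrix is $2\|W\|_{op}$. It is at most $\lambda$ exactly when, for every $v\ne0$,
$$n_v(t)-\lambda\Big(\|v\|^2+\int_0^tn_v\Big)\le0,\qquad n_v(t)=\|e^{St}R(0)v\|^2 .$$
The left side has derivative $n_v((\log n_v)'-\lambda)$, and $\log n_v$ is convex. So each of these inequalities holds on an interval of times, and so do all of them together. The last assertion follows from $\|W\|_{op}^2\le\|W\|^2\le H\|W\|_{op}^2$. ∎

## 4 Construction of repeated overtraining

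We now prove Theorem 1. We build a quadratic function of a projection matrix with a very long valley. We then choose data for which this function governs a slow phase of learning. Finally, we show that learning from random weights enters the valley at the right place.

### 4.1 A long valley

Let $\mathrm{Gr}$ be the manifold of orthogonal projections of rank $h$ in $\mathbb R^H$. For symmetric matrices $U,V$, put
$$G(P)=\|(I-P)UP\|^2+\|PVP\|^2,\qquad P\in \mathrm{Gr}.$$

**Lemma 1.** *For $H\ge H_0$, there are $0<h<H$, symmetric $U,V$ with $U\pm V\succ0$, unit vectors $e,e'$, and a smooth arc $P(s)\in\mathrm{Gr}$, $0<s<2$, such that:*

*(i) $G(P(s))=0$, and the kernel of the Hessian of $G$ at $P(s)$ is spanned by $P'(s)$.*

*(ii) $\|P(s)e'\|^2=s^2/(1+s^2)$.*

*(iii) There are $s_1>\dots>s_{2k}$, with $k\ge2^{cH^2}$, such that $P(s_i)e=0$ for odd $i$ and $\|P(s_i)e\|^2\ge3/4$ for even $i$.*

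*Proof.* **A chain of $m^2$ variables in two matrix equations.** Let $m\ge2$, and index rows and columns by $\{-m,\dots,m\}$. For an array $x$, put $\hat x_{ij}=\varepsilon^{2ij}x_{ij}$. With $D=\mathrm{diag}(\varepsilon^{j^2})$,
$$(\hat xD\hat y)_{il}=\varepsilon^{-(i+l)^2}\sum_j\varepsilon^{(i+j+l)^2}x_{ij}y_{jl}. \tag{2}$$

Order the cells $(i,j)$ with $1\le i\le m$ and $-m\le j\le-1$ lexicographically. At each of these cells except the first, let $x^-$ be the value of $x$ at the preceding cell. Let $x^-=0$ elsewhere. Then
$$\widehat{x^-}_{ij}=\varepsilon^{2i}\hat x_{i,j-1}\quad(1\le i\le m,\ -m<j\le-1),$$
$$\widehat{x^-}_{i,-m}=\varepsilon^{2(i-1)-2im}\hat x_{i-1,-1}\quad(2\le i\le m).$$
So $\widehat{x^-}$ is a sum of two terms $M\hat xM'$ with constant matrices $M,M'$. The same is true of the entrywise product $w\circ\hat x$, where
$$w_{il}=\gamma^{2(m+i+l)+1}+\gamma^{2(m-i-l)+1},\qquad\gamma=\varepsilon^{7m^2}.$$

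Let $\mathbf 1$ be the array of ones. Consider
$$\widehat{x^-}D\hat{\mathbf 1}-\hat{\mathbf 1}D\hat y+w\circ\hat y=0,\qquad 2\widehat{x^-}D\hat y-(\hat{\mathbf 1}+\hat x)D\hat{\mathbf 1}+w\circ\hat x=0, \tag{3}$$
with the entry $(1,m-1)$ of the second equation deleted. Multiply the entry $(i,l)$ by $\varepsilon^{(i+l)^2}$ if $|i+l|\le m$, and divide it by $w_{il}\varepsilon^{2il}$ otherwise. By eq.(2), as $\varepsilon\to0$ the coefficients converge to those of
$$y_{jl}=x^-_{ij},\quad x_{ij}=2x^-_{ij}y_{jl}-1\quad(i+j+l=0),$$
$$x_{il}=y_{il}=0\quad(|i+l|>m),$$
where the equation for $x_{1,-m}$ is missing.

Given $s=x_{1,-m}$, this limit system is triangular with invertible Jacobian in the other unknowns. Along the chain it iterates $2x^2-1$, so $x_{m,-1}$ is the Chebyshev polynomial of degree $2^{m^2-1}$ in $s$. This polynomial takes the values $\pm1$ alternately at more than $2^{m^2-3}$ points of $[1/2,1]$.

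Fix a small $\varepsilon$. By the implicit function theorem, eq.(3) has a smooth arc of solutions for $0\le s\le2$, along which its linearization has a one-dimensional kernel. The function $\xi(s)=2x_{m,-1}$ still alternates in sign at those points, with $\xi^2\ge3$ there.

**Quadratic normal form.** Introduce an auxiliary unknown matrix and a defining equation for each intermediate sum, product or transpose in eq.(3). Deleting an entry is an operation of this kind, since it subtracts a term of the form $M(\cdot)M'$. Introduce also $\Xi_{in}=sE$ and $\Xi_{out}=\xi E$, where $E$ is the matrix unit at $(0,0)$. Both have the form $M\hat xM'$.

We obtain $q$ unknown matrices $\Xi_1,\dots,\Xi_q$ of size $p=2m+1$ and $q$ equations
$$Q^TM_aQ=0\quad(1\le a\le q), \tag{4}$$
where $Q$ is the vertical stack of $I,\Xi_1,\dots,\Xi_q$. The number $q$ is an absolute constant. The linearization still has a one-dimensional kernel.

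**Subspaces.** Split $\mathbb R^H$ into blocks $0,\dots,q,*$ of dimension $(q+1)p$, blocks $in,out$ of dimension $2p$, and a remainder. We can take $m$ proportional to $H$. Define constant matrices $E_\beta$ by $E_*=I$, $E_{in}Q=\binom{I}{\Xi_{in}}$ and $E_{out}Q=\binom I{\Xi_{out}}$.

Let $P(s)$ be block diagonal. Its blocks $P_0,\dots,P_q$ project onto the range of $Q$. For $\beta\in\{*,in,out\}$, its block $P_\beta$ projects onto the orthogonal complement of the range of $E_\beta Q$. The remainder block is zero.

Let $V$ have the blocks $V_{\beta0}=E_\beta$, $V_{*a}=I$ and $V_{0a}=M_a$ for $1\le a\le q$, their transposes, and zeros elsewhere. Let $U$ be scalar on each block, with distinct values so large that $U\pm V\succ0$. Then $G(P(s))=0$.

Since $G=\frac12\|UP-PU\|^2+\|PVP\|^2$, a tangent vector $\dot P$ in the kernel of the Hessian is block diagonal and satisfies the linearization of $PVP=0$. The equations $P_\beta E_\beta P_0=0$ determine $\dot P_\beta$ from $\dot P_0$, because $E_\beta Q$ has full column rank and the dimensions are complementary. The equations $P_*P_a=0$ give $\dot P_a=\dot P_0$. The remaining equations are the linearization of eq.(4). This proves (i).

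Let $e'$ and $e$ be the coordinate vectors of index $0$ in the upper halves of the blocks $in$ and $out$. Then (ii) holds, and $\|P(s)e\|^2=\xi^2/(1+\xi^2)$ gives (iii). ∎

Put $P^\circ=P(s_1)$, so that $P^\circ e=0$, and put $g(P)=\|Pe'\|^2$. Choose $0<s_-<s_{2k}$ and $s_1<s_+<2$. By the Morse–Bott lemma, there are coordinates $(s,z)$ on a tube $s_-\le s\le s_+$, $\|z\|\le z_0$ around the arc in which $G=\|z\|^2$. Take $z_0$ so small that:

- $\partial g/\partial s>0$ in the tube, and $g>g(P^\circ)$ on the face $s=s_+$;
- on the section $s=s_i$, we have $\|Pe\|^2<\zeta/3$ for odd $i$ and $\|Pe\|^2>0.7$ for even $i$.

Fix $0<\delta<z_0^2$ and put $\psi=G+\delta g$. Then $\psi$ has no critical point in the tube, and $\psi>\psi(P^\circ)$ on every face other than $s=s_-$.

### 4.2 Choice of training data

Let $n=L-H\ge H+1$ and fix $\omega^2>12H/\zeta$. Define the $H\times n$ matrices
$$C=\big(\tfrac12(I+P^\circ),\,0\big),\qquad F^\circ=\big(2I-P^\circ,\ \omega e,\ 0\big).$$
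Then $F^\circ C^T=I$ and $P^\circ F^\circ=P^\circ C$. Let $\Sigma^\circ$ be the sum of $C^TC$ and the orthogonal projection onto $\ker F^\circ$. It is positive definite, and $F^\circ\Sigma^\circ=C$. Put
$$K=(U-V)^{-1},\qquad C_\perp=\binom{(U+V)^{1/2}C}{0}\in\mathbb R^{n\times n},\qquad \bar C=\binom C{C_\perp},$$
$$\Sigma'=C^T(U^2+\delta e'e'^T)C,\qquad\Sigma_2=\Sigma^\circ+\eta\Sigma'.$$

For a small $\eta$ and a large $\mu$, we use the data
$$\Sigma=\mathrm{diag}(\mu^2K/\eta,\ \Sigma_2),\qquad F=\Big(\mu^{-1}\tbinom I0,\ \bar C\Sigma_2^{-1}\Big). \tag{5}$$
Write $A=(A_1,A_2)$ and $B=\binom b{b_\perp}$, where $A_1$ and $b$ are $H\times H$. Up to a constant, the loss is
$$\ell=\frac1{2\eta}\mathrm{Tr}[\Delta K\Delta^T]+\frac12\|BA_2\Sigma_2^{1/2}\|^2-\mathrm{Tr}[\bar C^TBA_2],\qquad\Delta=\tbinom I0-\mu BA_1. \tag{6}$$

We shall see that $X=\binom{A_2^T}{b}$ nearly follows the gradient flow of $f_0+\eta f_1$, where $Z=bA_2$ and
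$$f_0=\tfrac12\|(Z-F^\circ)(\Sigma^\circ)^{1/2}\|^2,\qquad f_1=\tfrac12\mathrm{Tr}[Z\Sigma'Z^T]-\tfrac12\mathrm{Tr}[K^{-1}ZC_\perp^TC_\perp Z^T].$$
We first examine these functions when $X$ has only $h$ columns.

The rows of $F^\circ(\Sigma^\circ)^{1/2}$ are orthonormal. So for $b$ of rank $h$, with pseudoinverse $b^+$,
$$2f_0=H-h+\|b(A_2-b^+F^\circ)(\Sigma^\circ)^{1/2}\|^2 .$$
The minimizers of $f_0$ form the manifold $\mathcal M=\{A_2=b^+F^\circ\}$, and the Hessian is nondegenerate normally to it. On $\mathcal M$ we have $Z=PF^\circ$ and $ZC^T=P$, where $P=bb^+$. Hence
$$2f_1=\mathrm{Tr}[PU^2]+\delta g(P)-\mathrm{Tr}[(U-V)P(U+V)P]=\psi(P)\quad\text{on }\mathcal M .$$

Let the columns of $J^\circ$ be an orthonormal basis of the range of $P^\circ$. Using $P^\circ C\Sigma^\circ=P^\circ C$, one checks that
$$X^\circ(t)=(1+e^{-2t})^{-1/2}\binom{C^TJ^\circ}{J^\circ}$$
solves $\dot X=-\nabla f_0$. It converges to a balanced point of $\mathcal M$ with $P=P^\circ$.

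From this point, start the gradient flow of $f_1$ on $\mathcal M$. The maps $(b,A_2)\mapsto(bM,M^{-1}A_2)$ preserve $\mathcal M$ and $f_1$, so the flow conserves $A_2A_2^T-b^Tb$ and stays in a compact set. Since $X\mapsto P$ is a submersion, $\psi$ decreases at a rate bounded below while $P$ is in the tube. Thus $P$ reaches the face $s=s_-$ at a finite time $T$, after meeting the sections $s=s_i$ in order.

We have $0\le\|PF^\circ\|^2-\omega^2\|Pe\|^2\le4H$. With $\Lambda_0=\frac23\omega^2$, this gives the following.

**(\*)** *During $[0,T]$, the function $\|Z\|^2$ stays below $2\Lambda_0$ and passes $k$ times from below $\zeta\Lambda_0$ to above $\Lambda_0$.*

### 4.3 Dynamics of the generalization error

We use twice the deterministic case of Katzenberger's reduction theorem ([11]).

**Lemma 2.** *Let $\varphi_0,\varphi_1$ be smooth. Let $\mathcal N$ be a manifold of minimizers of $\varphi_0$ with normally nondegenerate Hessian. Let $x^\circ(t)$ be a gradient trajectory of $\varphi_0$ converging to a point of $\mathcal N$. Let $y(\tau)$, $0\le\tau\le T$, be the gradient trajectory of $\varphi_1$ on $\mathcal N$ from that point. Suppose*
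$$\dot x=-\nabla\varphi_0-\epsilon\nabla\varphi_1+r(t),\qquad x(0)\to x^\circ(0),\qquad\int_0^{T/\epsilon}\|r\|\to0\quad(\epsilon\to0).$$
*Then $x(t)-x^\circ(t)+x^\circ(\infty)-y(\epsilon t)\to0$ uniformly on $[0,T/\epsilon]$. The bound on $r$ is needed only until $x$ leaves a fixed neighborhood of the two trajectories.*

*Proof.* On bounded intervals $x\to x^\circ$. Near $\mathcal N$, the quantity $u=(\varphi_0-\min\varphi_0)^{1/2}$ satisfies $\dot u\le-c_1u+O(\epsilon+\|r\|)$ with $c_1>0$, so $x$ remains close to $\mathcal N$. The limit map $\Phi$ of the flow of $\varphi_0$ is $C^2$ near $\mathcal N$ ([11],[12]). It satisfies $D\Phi\,\nabla\varphi_0=0$, and on $\mathcal N$ its derivative is the orthogonal projection onto the tangent space. Apply Gronwall's inequality to $\frac d{dt}\Phi(x)=D\Phi(x)(-\epsilon\nabla\varphi_1+r)$ in the time $\epsilon t$. ∎

Let $\theta_0$ be the random initial weights. We run eq.(1) with the data (5) from
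$$\theta(0)=\eta\mu^{-1/2}\theta_0,$$
and undo this scaling at the end. We take $\eta=1/j$, and choose $\mu=\mu_j\ge e^{j^2}$ in Step 1. From Step 2 on, implied constants may depend on $\theta_0$ and on the fixed objects above, but not on $j$ or $t$.

**Step 1. The initial weights are forgotten.** Fix $j$. On bounded sets, $x=\sqrt\mu\,\theta$ satisfies
$$\dot x=-(\mu/\eta)\nabla\varphi_0-\nabla\varphi_1+O(1/\mu),$$
where
$$\varphi_0(A,B)=\tfrac12\big\|\big(\tbinom I0-BA_1\big)K^{1/2}\big\|^2,\qquad\varphi_1(A,B)=-\mathrm{Tr}[\bar C^TBA_2].$$
The zero set of $\varphi_0$ is $\mathcal N=\{b_\perp=0,\ A_1=b^{-1}\}$. It is normally nondegenerate because $A_1$ is invertible there.

For a linear network with one hidden layer and nonsingular input covariance, gradient flow converges to a global minimum from almost every initial value ([13]). The pair $(A_1,B)$ in $\theta_0$ has a density. In the balanced case, this holds because forgetting $A_2$ is a submersion wherever $A_2$ has rank $H$. Hence the flow of $\varphi_0$ from $\eta\theta_0$ converges to a point of $\mathcal N$ almost surely.

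Lemma 2 applies as $\mu\to\infty$, with $\epsilon=\eta/\mu$. Near $\mathcal N$ we also have $\dot\varphi_0\le-c_1\mu\varphi_0+O(1/\mu)$, so $\varphi_0(x(1))=O(\mu^{-2})$. We choose $\mu_j$ so large that, with probability at least $1-2^{-j}$, each of the following is at most $1/j$:

- the distance from $x$ to the limiting trajectory on $\mathcal N$, throughout $[1,j]$;
- the number $(\mu/\eta)\varphi_0(x(1))$;
- the norm $\|\theta\|$, throughout $[0,1]$.

By the Borel–Cantelli lemma, almost every $\theta_0$ satisfies these bounds for all large $j$. Fix such a $\theta_0$.

By conservation, the starting point on $\mathcal N$ has $b^Tb-(b^Tb)^{-1}=O(\eta^2)$ and $A_2=O(\eta)$. Up to a rotation of the hidden units, it tends to $b=I$, $A_2=0$ as $j\to\infty$.

From that point, the flow on $\mathcal N$ stays diagonal in an eigenbasis of $P^\circ$, by symmetry under sign changes. Corresponding diagonal entries $a_i$ of $A_2$ and $b_i$ of $b$ satisfy
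$$\dot a_i=\lambda_ib_i,\qquad b_i^2-b_i^{-2}=a_i^2,$$
where $\lambda_i=1$ on the range of $P^\circ$ and $\lambda_i=1/2$ on its kernel. Since $0<b_i-a_i\le1$, both $e^{-\lambda_it}a_i$ and $e^{-\lambda_it}b_i$ tend to one constant $\kappa>0$. Put
$$t_*=\log(\sqrt\mu/\kappa),\qquad\Psi(t)=e^{-2(t-t_*)}\big[(XX^T)(t)-(X^\circ X^{\circ T})(t-t_*)\big].$$
We have shown that
$$\lim_{t\to\infty}\lim_{j\to\infty}\Psi(t)=0,\qquad\ell(\theta(1))<0\ \text{ for large }j. \tag{7}$$

**Step 2. An equation for $X$.** Let $t\ge1$, $\rho=\|X\|$ and $v=\|\dot\theta\|$. By eq.(7), $\ell(\theta(t))+\int_1^tv^2<0$. Hence $BA_2$ is bounded and $\Delta=O(\sqrt\eta)$. Since $AA^T-B^TB=O(1/\mu)$, the weights $\theta$ are bounded too.

The matrix $Z_1=\mu bA_1$ equals $I+O(\sqrt\eta)$, so $b$ is invertible. Put $Y=b_\perp b^{-1}$. The lower block of $\Delta$ is $-YZ_1$, and $BA_2=\binom Z{YZ}=O(\rho^2)$. Using eq.(6) again,
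$$Y=O(\sqrt\eta\,\rho),\qquad\int_1^tv^2=O(\rho(t)^2). \tag{8}$$
Near-balance gives $\|A_1^TA_1\|^2\le\|A^TA_1\|^2=\|BA_1\|^2+O(\|A_1\|^2/\mu)$. Therefore
$$A_1=O(\mu^{-1/2}),\qquad XA_1=O(\mu^{-1}),\qquad b^{-1}=\mu A_1Z_1^{-1}=O(\mu^{1/2}). \tag{9}$$

The learning equations are
$$\dot A_1=\tfrac\mu\eta B^T\Delta K,\qquad\dot A_2=B^T(\bar C-BA_2\Sigma_2),\qquad\dot B=\tfrac\mu\eta\Delta KA_1^T+(\bar C-BA_2\Sigma_2)A_2^T .$$
Put $\Gamma=C-Z\Sigma_2+Y^T(C_\perp-YZ\Sigma_2)$. Since $B^T=b^T(I,Y^T)$, multiplying the last equation by $(I,Y^T)$ gives the exact identities
$$\dot A_2=b^T\Gamma,\qquad\dot b=\Gamma A_2^T-Y^T\dot b_\perp+b^{-T}\dot A_1A_1^T. \tag{10}$$
Multiplying its lower block by $b^T$ on the right gives
$$Y\,(Z_1KZ_1^T+\eta Z\Sigma_2Z^T)=\eta\,(C_\perp Z^T-\dot b_\perp b^T).$$
Thus $Y=\eta C_\perp Z^TK^{-1}+O(\eta^{3/2}\rho^2+\eta\rho v)$. Substitute this in eq.(10), using eq.(8) for one factor of $Y^TY$. We obtain
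$$\dot X=-\nabla(f_0+\eta f_1)(X)+r_1+r_2, \tag{11}$$
$$r_1=O\big(\rho\,(\eta^{3/2}\rho+\eta v+\eta v^2)\big),\qquad r_2=\binom0{b^{-T}\dot A_1A_1^T}.$$
By eq.(9), $r_2X^T=O(\mu^{-1/2}v)$.

**Step 3. The network approaches the entrance of the valley.** Let $S_C=\begin{pmatrix}0&C^T\\C&0\end{pmatrix}$. Its eigenvalue $1$ has multiplicity $h$, and its other eigenvalues are at most $1/2$. By eq.(11), $\dot\Psi$ equals $(S_C-I)\Psi+\Psi(S_C-I)$ plus forcing terms.

As long as $\|\Psi\|\le1$ and $t\le t_*$, we have $\rho=O(e^{t-t_*})$. The terms quadratic in $XX^T$ then contribute $O(e^{2(t-t_*)}(\|\Psi\|+\eta))$ to the forcing. By eq.(8), the contribution of $r_1$ and $r_2$, integrated over an interval of length at most one ending at $t$, is $O(\eta e^{t-t_*}+e^{-t})$.

The linear part generates contractions. So Gronwall's inequality gives
$$\sup_{t_0\le t\le t_*}\|\Psi(t)\|=O\big(\|\Psi(t_0)\|+e^{-t_0}+\eta\big), \tag{12}$$
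with a constant independent of $t_0$, provided the right side is small. That smallness also maintains $\|\Psi\|\le1$. By eq.(7), we can apply this for every large fixed $t_0$ and all large $j$. Hence $\Psi(t_*)\to0$.

**Step 4. The other $H-h$ units remain small.** Fix one such $t_0$. The semigroup of the linear part converges at rate $e^{-t/2}$ to the projection onto matrices supported on the top eigenspace of $S_C$. By Duhamel's formula and the bounds of Step 3, $\Psi(t_*/2)$ is within $O(e^{-t_*/4})$ of such a matrix. The matrix $X^\circ X^{\circ T}$ is supported there as well.

Therefore $(XX^T)(t_*/2)$ is within $O(e^{-5t_*/4})$ of a matrix of rank at most $h$. Choose an $H\times h$ matrix $J$ with orthonormal columns such that $\Pi=I-JJ^T$ satisfies
$$X(t_*/2)\Pi=O(e^{-5t_*/8}).$$

Near-balance and eq.(9) give $\|b\Pi\|_{op}\le\|\Pi A_2\|_{op}+O(\mu^{-1/2})$. Also $\Pi\dot A_2=(b\Pi)^T\Gamma$ and $\|\Gamma\|_{op}\le1+O(\rho)$. Thus the bound on $X\Pi$ grows by a factor $O(e^{t_*/2})$ up to time $t_*$, and by a factor $e^{O(j)}$ in the next $T/\eta$ units of time. Since $\mu\ge e^{j^2}$,
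$$X\Pi=O(\mu^{-1/20})\quad\text{on }[t_*,t_*+T/\eta]. \tag{13}$$

**Step 5. The network follows the valley.** Multiply eq.(11) by $J$. On $[t_*,t_*+T/\eta]$, the matrix $XJ$ follows the gradient flow of $f_0+\eta f_1$ with $h$ columns, up to three errors.

1. Replacing $Z$ by $bJJ^TA_2$ costs $O(\|X\Pi\|^2)$.
2. The integral of $\|r_1\|$ is $O(\sqrt\eta)$, by eq.(8) and the Cauchy–Schwarz inequality.
3. We have $(XJ)(J^TA_1)=XA_1-X\Pi A_1$. While the smallest singular value of $XJ$ is bounded below, eq.(9) therefore gives $r_2J=O\big(v(\mu^{-1/2}+\|X\Pi\|)\big)$.

By eqs.(8) and (13), all three have integrals tending to zero. The condition in the third holds near the two limiting trajectories.

Since $\Psi(t_*)\to0$ and $X(t_*)\Pi\to0$, we can rotate the columns of $J$ so that $X(t_*)J\to X^\circ(0)$. Lemma 2, with $\epsilon=\eta$, shows that $XJ$ follows $X^\circ$ and then the gradient trajectory on $\mathcal M$ described in (\*).

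By eqs.(8) and (9), $\|W\|^2=\|Z\|^2+o(1)$ for $t\ge1$. Before $t_*$, Steps 1 and 3 give $\|W\|^2\le4H+o(1)<2\Lambda_0$. So, for all large $j$, the function $\|W\|^2$ satisfies the inequalities of (\*) on $[0,t_*+T/\eta]$, with a margin independent of $j$.

Finally, multiply $\theta$ by $\sqrt\mu/\eta$ and $F$ by $\mu/\eta^2$, and rescale time. The initial value becomes $\theta_0$, and the generalization error becomes
$$(\mu/\eta^2)^2\,\big\|W-(\eta^2/\mu)W_0\big\|^2 .$$
The target term tends to zero. Hence, with $\Lambda=(\mu/\eta^2)^2\Lambda_0$, the event in Theorem 1 holds almost surely for all large $j$.

For any sufficiently large $j$, this event contains a compact set of initial weights of probability greater than $1-\zeta$. The event is defined by strict inequalities on a finite time interval, so it is open in $(\theta_0,\Sigma,F)$. It therefore holds on that compact set for every $(\Sigma,F)$ in a neighborhood of our data. This proves Theorem 1. ∎

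## 5 Conclusion

For $2H+1\le L=O(H)$, the worst-case number of large rises of the generalization error, in the sense of Theorems 1 and 2, is $2^{\Theta(H^2)}$. The lower bound holds from random initial weights, balanced or not. It has no counterpart in the ordinary linear model, or in the Riccati approximation with the zero target.

Our samples have an enormous condition number, and we have not determined the worst case when the condition number is bounded. The gap between the exponents $H^2$ and $HL$ for very narrow networks also remains open.
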